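# When Is Codifferential Calculus Exact? The Definable Case

Claude

*Autonomous unpublished manuscript*

**Abstract** The rules for limiting coderivatives are inclusions which become equalities for soft (Clarke regular) data. We ask which data give equality with every smooth partner satisfying the usual qualification condition. We answer for closed sets and graphs in finite dimensions that are semialgebraic or, more generally, definable in an o-minimal structure. Besides the soft sets there is exactly one class. For its members, the union of the tangent cone and its opposite consists of finitely many subspaces of equal dimension, and each non-Fréchet limiting normal is orthogonal to one of them. For any other definable set, the intersection rule is strict for an open family of linear sections. If the partner may involve one inequality, only the soft sets remain. We also classify, for the chain rule, the definable Lipschitz functions restricted to closed definable sets.

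**Keywords** Allied sets · Chain rule · Coderivative · Normal cone · O-minimal structure · Soft multimap

**Mathematics Subject Classifications (2020)** 49J53 · 49J52 · 14P10

## 1 Introduction

Coderivatives of set-valued maps (multimaps) are useful because they obey calculus rules. Most of these rules are upper estimates. When an estimate is strict, the optimality or stability condition derived from it involves normals that the problem does not have. One therefore wants to know when nothing is lost.

Two sufficient conditions are classical: regularity of the data, and surjectivity of the derivative of an inner map [10, 11]. Li, Penot and Xue [9] obtain equalities for intersections and compositions of *soft* multimaps, under qualification conditions such as *alliedness*. Sharper estimates and further sufficient conditions are given in [1, 2]. The closest converse known to us is due to Tian and So [12], who give a necessary and sufficient condition for an exact chain rule for the empirical loss of two-layer ReLU networks.

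Our question comes from a sentence following [9, Corollary 48]. That corollary gives equalities for the elementary coderivatives of $G\circ f$ when $f$ is differentiable, with no softness assumption on $G$. A limiting analogue is then indicated. This analogue does need an assumption on $G$. For $G(y):=|y_1|+|y_2|$ and $f(t):=(t,t)$, the qualification conditions hold, but
$$D_L^*(G\circ f)(0)(-1)=\{-2,2\},\qquad f'(0)^*D_L^*G(0)(-1)=\{-2,0,2\}.$$
On the other hand, $G(y):=|y_1|$ is not soft either, and it gives equality for every smooth $f$. So we ask: *which sets and multimaps give equality with every allied smooth partner?*

For the intersection rule in finite dimensions, we answer this for all closed definable sets and graphs (Theorem 9 and Corollary 11). Such a set must be soft or *fan-like*, a rigid property described in Definition 6. Sparsity sets are fan-like. A complementarity set is fan-like only where at most one index is biactive. Allowing one linear inequality in the partner removes all the exceptions (Theorem 10), which gives a converse to [9, Corollary 28].

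For compositions, we classify the definable Lipschitz functions restricted to closed definable sets (Theorem 14) and the continuous definable maps (Corollary 16). For maps, $|y_1|$ is essentially the only nonsmooth example. We do not classify general multimaps for composition. An example shows that definability cannot be dropped from Theorems 9, 10 and 14.

The proofs rest on generic linear sections. Exactness allows one to cut repeatedly until the tangent cone is reduced to finitely many rays. The normal cone of such a section is small, and it must still contain every normal to the original set.

## 2 Preliminaries

Except in Proposition 12, spaces are Euclidean and are identified with their duals. Multimaps are identified with their graphs. The polar of a cone $C$ is $C^\circ$, and $\iota_S$ is the indicator function of $S$.

**Definition 1** For a closed set $S\subset X$ and $x\in S$, let $T(S,x)$ be the contingent cone and $N_F(S,x):=T(S,x)^\circ$ the Fréchet normal cone. The graph of the limiting normal cone $N_L(S,\cdot)$ is the closure of the graph of $N_F(S,\cdot)$. The limiting coderivative of a multimap $F$ is given by
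$$D_L^*F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N_L(F,(x,y))\}.$$

Similarly, $p\in\partial_Lg(x)$ (resp. $\partial_Fg(x)$) means that $(p,-1)$ is a limiting (resp. Fréchet) normal to $\operatorname{epi}g$ at $(x,g(x))$.

**Definition 2** A closed set $S$ is *soft* at $x$ if $N_L(S,x)=N_F(S,x)$. Closed sets $S$ and $P$ are *allied* at $x$ if $N_L(S,x)\cap(-N_L(P,x))=\{0\}$. A $C^1$ map $f$ with $f(u)=x$ is *allied with* $S$ at $u$ if $N_L(S,x)\cap\ker f'(u)^*=\{0\}$.

In finite dimensions these agree with the notions used in [9]. The tangent cone to a soft set is convex. We usually translate base points to $0$ and omit them. Throughout, we write
$$T:=T(S,0),\qquad K:=N_L(S,0).$$

**Lemma 3** [11, 6.14, 6.27, 9.44] *Let $S$ be closed, with $0\in S$.*

(a) *For all $d\in T$ one has $N_L(T,d)\subset K$.*

(b) *If $f$ is allied with $S$ and $B:=f'(0)$, then $T(f^{-1}(S))=B^{-1}(T)$ and*
$$B^*(T^\circ)\subset N_F(f^{-1}(S))\subset N_L(f^{-1}(S))\subset B^*(K).$$

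The tangent cone formula follows from the estimate $d(u,f^{-1}(S))\le\kappa\, d(f(u),S)$ given by alliedness.

We fix an o-minimal structure on the real field. The reader may take "definable" to mean "semialgebraic". We use the following facts from [4].

- Sets described by first-order formulas in definable data are definable.
- A definable set $A$ is a finite union of connected definable $C^2$ manifolds. The points near which $A$ is a $C^1$ manifold are dense in $A$.
- If $A\neq\varnothing$ is definable, then $\dim(\operatorname{cl}A\setminus A)<\dim A$.
- A definable subset of a definable $k$-manifold either has interior points, or is nowhere dense and of dimension less than $k$.

We also use the fibre dimension formula, curve selection and the monotonicity theorem. A property holds *generically* if it holds outside a nowhere dense definable set.

The next lemma is essentially known. Assertion (a) comes from the smallness of subdifferential graphs [5], and (b) is a form of semismoothness [3, 6, 7].

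**Lemma 4** *Let $S\subset X$ be closed and definable, with $0\in S$.*

(a) *The set $K\setminus T^\circ$ is nowhere dense in $X$.*

(b) *Each $v\in K\setminus T^\circ$ is orthogonal to some $d\in T\setminus\{0\}$. If $S$ is the epigraph of a function and $v=(p,-1)$, one can take $d$ tangent to the graph of that function.*

*Proof* Let $n:=\dim X$. The graph of $N_F(S,\cdot)$ lies in finitely many normal bundles, so its dimension is at most $n$. The set $\{0\}\times(K\setminus T^\circ)$ lies in the closure of this graph and is disjoint from the graph. Hence its dimension is less than $n$, which proves (a).

For (b), select a definable $C^1$ curve $(x(t),v(t))$ in this graph tending to $(0,v)$ as $t\to0_+$. Since $T^\circ$ is closed, $x(t)\ne0$ for small $t$. By monotonicity, $x'(t)\neq 0$ for small $t$, and $x'(t)/\|x'(t)\|$ has a limit $d$. This is also the limit of $x(t)/\|x(t)\|$, so $d\in T$. Both $x'(t)$ and $-x'(t)$ are tangent to $S$ at $x(t)$. Thus $\langle v(t),x'(t)\rangle=0$, and $\langle v,d\rangle=0$. In the epigraphical case $v(t)$ is not horizontal, so $x(t)$ lies on the graph of the function. □

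For $w=(w_1,\dots,w_c)\in X^c$, let $M_w$ be the span of the $w_i$ and let $L_w:=M_w^\perp$. For $c=0$ this means $L_w=X$.

**Lemma 5** *Let $C\subset X$ be a definable cone. For generic $w\in X^c$, the set $C\cap L_w\setminus\{0\}$ is empty if $\dim C\le c$, and consists of finitely many rays if $\dim C=c+1$.*

*Proof* The set $\{(d,w):d\in C\cap L_w\setminus\{0\}\}$ has dimension at most $\dim C+c(\dim X-1)$. Its generic fibre over $X^c$ therefore has dimension at most $\dim C-c$. Each fibre is a union of rays. □

## 3 Exact Rules for Intersections

We first describe the exceptional sets.

**Definition 6** A closed set $S$ is *fan-like* at $0\in S$ if there are finitely many linear subspaces $E_1,\dots,E_m$, all of the same dimension, such that
$$T\cup(-T)=E_1\cup\dots\cup E_m,\qquad K\subset T^\circ\cup E_1^\perp\cup\dots\cup E_m^\perp. \tag{1}$$

We take the $E_j$ distinct. If $m=1$, then $E_1^\perp\subset T^\circ$ and $S$ is soft.

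*Example* A finite union of closed $C^1$ submanifolds of the same dimension is fan-like at each of its points. So is the product of a subspace with a finite union of closed rays issuing from $0$.

The sufficiency half of the classification does not require definability.

**Proposition 7** *If $S$ is soft or fan-like at $0$, then for every $C^1$ map $f$ allied with $S$ one has*
$$N_L(f^{-1}(S))=f'(0)^*(K). \tag{2}$$

*Proof* Let $B:=f'(0)$. The soft case follows from Lemma 3(b). In the fan-like case it remains to show that $B^*(E_j^\perp)\subset N_L(f^{-1}(S))$ for each $j$.

The closed set $T\cap E_j$ and its opposite cover $E_j$. Hence $T\cap E_j$ has interior points relative to $E_j$, and one of them lies in no other $E_i$. Near that point $T$ coincides with $E_j$, so $E_j^\perp\subset K$ by Lemma 3(a). Alliedness now gives $\operatorname{im}B+E_j=X$. Therefore the subspaces $B^{-1}(E_j)$ all have the same dimension.

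Their union is $B^{-1}(T)\cup(-B^{-1}(T))$. So the same argument applies to the tangent cone $B^{-1}(T)$ of $f^{-1}(S)$, once repetitions are removed. It shows that $B^*(E_j^\perp)=(B^{-1}(E_j))^\perp$ is contained in $N_L(f^{-1}(S))$. □

For the converse, a dense family of linear sections will be enough. Call $w\in X^c$ *transversal* if $\sum\lambda_iw_i\in K$ implies $\lambda=0$. This is an open condition. It implies that $L_w$ is allied with $S$ and that $T(S\cap L_w)=T\cap L_w$. Call $w$ *exact* if it is transversal and
$$N_L(S\cap L_w)=K+M_w.$$
With $k:=\dim T$, we consider the following condition.

**(H)** For every $c<k$, the exact elements of $X^c$ are dense among the transversal ones.

For an open set $O\subset X\setminus\{0\}$, put
$$\Omega(O):=\{w\in X^{k-1}:L_w\cap T\cap O\neq\varnothing\}.$$

**Lemma 8** *Suppose $S$ is closed and definable, $k\ge1$, and (H) holds.*

(a) *For $c<k$, a generic $w\in X^c$ either is exact or satisfies $T\cap L_w=\{0\}$.*

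(b) *The points near which $T$ is a $k$-dimensional $C^1$ manifold are dense in $T$.*

(c) *Let $O\subset X\setminus\{0\}$ be an open set meeting $T$. Let $C,D$ be definable cones, with $C$ closed and $\dim D<k$. Suppose $L_w$ meets $(C\cup D)\setminus\{0\}$ for every exact $w\in\Omega(O)$. Then $L_w$ meets $C\setminus\{0\}$ for every $w\in\Omega(O)$, and $\dim C\ge k$.*

*Proof* (a) We use induction on $c$, the case $c=0$ being trivial. The transversal elements that are not exact form a definable set, which is nowhere dense by (H). So it suffices to show that, generically, $T\cap L_w\ne\{0\}$ implies that $w$ is transversal.

Write $w=(w',u)$ and suppose $T\cap L_w\neq\{0\}$. By induction we may assume that $w'$ is exact. Put
$$T':=T\cap L_{w'},\qquad K':=K+M_{w'}=N_L(S\cap L_{w'}).$$
If $w$ is not transversal, then $u$ or $-u$ lies in $K'$. Neither is interior to $(T')^\circ$, because $u$ is orthogonal to a nonzero element of $T'$. Hence $u$ or $-u$ belongs to
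$$\big(K'\setminus(T')^\circ\big)\cup\operatorname{bd}(T')^\circ.$$
This set is nowhere dense, by Lemma 4(a) applied to $S\cap L_{w'}$. The fibre dimension formula completes the induction.

(b) Call $d\in T\setminus\{0\}$ *regular* if $T$ is a $k$-dimensional $C^1$ manifold near $d$. Such points exist. The tangent space $E(d)$ at a regular point contains $d$. Hence the $w\in(d^\perp)^{k-1}$ whose components are independent as linear forms on $E(d)$ are dense in $(d^\perp)^{k-1}$. By the implicit function theorem, each of them is interior to $\Omega(O)$ whenever $d\in O$. Thus
$$(d^\perp)^{k-1}\subset\operatorname{cl}\operatorname{int}\Omega(O)\quad\text{for every regular }d\in O. \tag{3}$$

By (3), (a) and Lemma 5, there is an exact $w\in X^{k-1}$ such that $T\cap L_w$ consists of a finite, nonzero number of rays. By Lemma 4(b), $K+M_w=N_L(S\cap L_w)$ lies in the union of a half-space and finitely many hyperplanes. So $K+M_w\neq X$.

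Suppose that $T$ is a manifold of dimension less than $k$ near some point. By Lemma 3(a), $K$ contains a subspace $N$ of codimension at most $k-1$. Transversality gives $\dim M_w=k-1$ and $N\cap M_w=\{0\}$. Then $N+M_w=X$, a contradiction. Since manifold points are dense in $T$, (b) follows.

(c) Let $w\in\Omega(O)$ and $d\in L_w\cap T\cap O$. By (b), $d$ is a limit of regular points $d'\in O$, and the projections of $w$ on $(d'^\perp)^{k-1}$ tend to $w$. So (3) shows that $\operatorname{int}\Omega(O)$ is dense in $\Omega(O)$.

By (a) and Lemma 5, a generic element $w$ of this interior is exact and satisfies $L_w\cap D\subset\{0\}$. For such $w$, the subspace $L_w$ meets $C\setminus\{0\}$. Since $C$ is a closed cone, this is a closed condition on $w$, so it holds throughout $\Omega(O)$. As $\Omega(O)$ has interior points, Lemma 5 gives $\dim C\ge k$. □

We come to the main result.

**Theorem 9** *For a closed definable set $S\subset X$ with $0\in S$, the following are equivalent:*

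(a) *equality (2) holds for every $C^1$ map $f$ allied with $S$;*

(b) *for every $C^1$ submanifold $P$ allied with $S$ at $0$, one has*
$$N_L(S\cap P)=N_L(S)+N_L(P); \tag{4}$$

(c) *condition (H) holds;*

(d) *$S$ is soft or fan-like at $0$.*

*In particular, if (d) fails, then for some $c<\dim T$ relation (4) fails for a nonempty open set of allied subspaces of codimension $c$.*

*Proof* The implication (d)⇒(a) is Proposition 7. For (a)⇒(b), take for $f$ a local parametrization of $P$. The implication (b)⇒(c) is clear.

Assume (c). If $k=0$, then $T^\circ=X$ and $S$ is soft. So let $k\geq1$.

*Step 1: each non-Fréchet normal annihilates a $k$-dimensional part of $T$.* Let $v\in K\setminus T^\circ$. The open set $O_v:=\{d:\langle v,d\rangle>0\}$ meets $T$. If $w\in\Omega(O_v)$ is exact, then $v$ is a limiting normal to $S\cap L_w$ but not a Fréchet normal. By Lemma 4(b),
$$L_w\cap T\cap v^\perp\neq\{0\}\quad\text{for every exact }w\in\Omega(O_v). \tag{5}$$
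Lemma 8(c) then gives $\dim(T\cap v^\perp)=k$.

*Step 2: finitely many subspaces contain these normals.* For $d\in T$, let $V(d)$ be the span of $T\cap B(d,\varepsilon)$, which does not depend on $\varepsilon$ once $\varepsilon$ is small. One has $V(d')\subset V(d)$ for $d'\in T$ near $d$. Let $R$ be the set of regular points near which $V$ is constant.

The set $R$ is definable and open in $T$. It is also dense in $T$. Indeed, in any nonempty open set of regular points, a point minimizing $\dim V$ belongs to $R$. Hence $\dim(T\setminus R)<k$. Since $R$ has finitely many components, $V$ takes finitely many values $E_1,\dots,E_m$ on $R$. Each has dimension at least $k$, and $T\subset\bigcup_jE_j$.

For $v\in K\setminus T^\circ$, Step 1 shows that $v^\perp$ contains a nonempty open subset of $R$. So it contains some $E_j$. Therefore
$$K\subset T^\circ\cup E_1^\perp\cup\dots\cup E_m^\perp. \tag{6}$$

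*Step 3: the $E_j$ have dimension $k$.* Let $d\in R$, with tangent space $E(d)$. By Lemma 3(a), $E(d)^\perp\subset K$. We claim that $E(d)^\perp$ is contained in some $E_j^\perp$.

Otherwise the complement of $\bigcup_jE_j^\perp$ is dense in $E(d)^\perp$, and (6) gives $E(d)^\perp\subset T^\circ$. Then $T\subset E(d)$, so $E(d)^\perp\subset V(d)^\perp$. This is a contradiction, since $V(d)$ is one of the $E_j$.

Thus $E_j\subset E(d)$ for some $j$, and equality holds because $\dim E_j\geq k$. The continuous map $d\mapsto E(d)$ therefore takes finitely many values on $R$, so it is locally constant. Hence $T$ coincides near $d$ with $d+E(d)=E(d)$, and $V(d)=E(d)$. Consequently every $E_j$ has dimension $k$, and $E_j^\perp\subset K$.

*Step 4: each line of $E_j$ contains a ray of $T$.* If $m=1$, then (6) shows that $S$ is soft. Let $m\ge2$ and fix $j$. Choose $v\in E_j^\perp$ orthogonal to no other $E_i$. Since $T\cap E_i$ spans $E_i$, the vector $v$ does not vanish on $T$. After changing its sign if necessary, we find $d_1\in T$ with $\langle v,d_1\rangle=1$. In particular $v\in K\setminus T^\circ$.

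By (5), Lemma 8(c) applies with
$$O:=O_v,\qquad C:=T\cap E_j,\qquad D:=\bigcup_{i\ne j}(E_i\cap v^\perp).$$
So $L_w$ meets $T\cap E_j\setminus\{0\}$ whenever $d_1\in L_w$.

Given a line $\ell\subset E_j$ through $0$, choose $w\in X^{k-1}$ with $E_j\cap L_w=\ell$. Replacing each $w_i$ by $w_i-\langle w_i,d_1\rangle v$ leaves $E_j\cap L_w$ unchanged and puts $d_1$ in $L_w$. Hence $\ell$ meets $T\setminus\{0\}$, and $E_j\subset T\cup(-T)$. Together with (6), this proves (1). □

By a *half-subspace* we mean a set $\{x\in L:\langle u,x\rangle\le0\}$, where $L$ is a subspace and $u\in X$ may be $0$. These partners detect softness.

**Theorem 10** *A closed definable set $S$ is soft at $0$ if, and only if, (4) holds for every half-subspace $P$ allied with $S$ at $0$.*

*Proof* Necessity is contained in [9, Corollary 28]. Suppose (4) holds for all allied half-subspaces and $S$ is not soft. By Theorem 9, (1) holds with $m\ge2$.

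Every $L_w$ with $w\in X^{k-1}$ contains a line of $E_1$, and hence meets $T\setminus\{0\}$. By Lemmas 8(a) and 5, there is an exact $w$ with $L_w\cap E_1\cap E_2=\{0\}$. For $i=1,2$, the space $E_i\cap L_w$ is then a line $\mathbb Rr_i$ with $r_i\in T$, and these two lines are distinct. The cone $K':=K+M_w=N_L(S\cap L_w)$ contains the hyperplanes $r_i^\perp=E_i^\perp+M_w$.

By Lemma 4(a), we can choose $u$ with $\langle u,r_1\rangle<0$ and $-u\notin K'$. Then $P:=\{x\in L_w:\langle u,x\rangle\le0\}$ is allied with $S$, and
$$N_L(S\cap P)=K'+\mathbb R_+u.$$
This cone contains the two closed half-spaces $r_i^\perp+\mathbb R_+u$. By Lemma 4(a), both lie in the closed convex cone $N_F(S\cap P)$, which must therefore be $X$. But $r_1\in T(S\cap P)$, a contradiction. □

We now state these results for multimaps. As in [9], $A\square B$ denotes the multimap whose graph is the sum of the graphs of $A$ and $B$.

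**Corollary 11** *Let $F:X\rightrightarrows Y$ have a closed definable graph, and let $\bar z\in F$. The rule*
$$D_L^*(F\cap G)(\bar z)=D_L^*F(\bar z)\,\square\,D_L^*G(\bar z)$$
*holds for every $G$ allied with $F$ at $\bar z$ whose graph is a $C^1$ submanifold if, and only if, the graph of $F$ is soft or fan-like at $\bar z$. It holds for every closed $G$ which is soft and allied with $F$ at $\bar z$ if, and only if, $F$ is soft at $\bar z$.*

*Proof* The rule is relation (4) for the graphs. Apply Theorems 9 and 10 and [9, Corollary 28]. □

*Example* Consider a constraint $f(u)\in S$. Equality (2) says that the multiplier rule based on $K$ (M-stationarity) is equivalent to the intrinsic condition based on the limiting normal cone of the feasible set.

The sparsity set $\{x:\|x\|_0\le s\}$ and the switching set $\{(a,b):a_ib_i=0\ \forall i\}$ are finite unions of subspaces of equal dimension. For these sets, alliedness alone gives (2) at every point.

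Now let $\Lambda:=\{(a,b)\in\mathbb R_+^2:ab=0\}$. Near a point with $r$ biactive indices, the complementarity set $\Lambda^q$ is a translate of the product of $\Lambda^r$ with a subspace. It is fan-like if $r\le1$. If $r\ge2$ it is neither soft nor fan-like, since an orthant and its opposite do not cover $\mathbb R^r$. Then (2) fails for an open set of allied linear sections.

*Example* Definability cannot be omitted. Let $g(t):=t^2\sin(1/t)$, $g(0):=0$ and $S:=\operatorname{epi}g$. Then $T=\mathbb R\times\mathbb R_+$ and $K=\mathbb R_+([-1,1]\times\{-1\})$. So $S$ is neither soft nor fan-like at $0$. Yet (4) holds for every allied half-subspace $P$.

If $P$ is a line or a half-line, then $K+N_L(P)=T^\circ+N_L(P)$ consists of Fréchet normals to $S\cap P$. If $P$ is a half-plane with normal $u$, then $K+\mathbb R_+u=K\cup(T^\circ+\mathbb R_+u)$. In this case the interior of $P$ contains, near $0$, either one side of the graph of $g$ or the part where $g>0$. Either part produces all of $K$ in the limit.

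## 4 Exact Rules for Compositions

For a closed multimap $G:Y\rightrightarrows Z$ and a $C^1$ map $f$ with $f(0)=\bar y$, we study the rule
$$D_L^*(G\circ f)(0,\bar z)=f'(0)^*\circ D_L^*G(\bar y,\bar z). \tag{7}$$

We first determine when its upper estimate needs no qualification condition. The construction below is that of the special curve lemma in [8].

**Proposition 12** *Let $Y,Z$ be Asplund spaces, let $G$ have a closed graph, and let $(\bar y,\bar z)\in G$. The inclusion $\subset$ in (7) holds for every $C^\infty$ curve $f:\mathbb R\to Y$ with $f(0)=\bar y$ if, and only if, $G$ is Lipschitz-like around $(\bar y,\bar z)$.*

*Proof* Sufficiency follows from [9, Theorem 39 and Corollary 44].

By [10, Theorem 4.7], $G$ is Lipschitz-like as soon as, for some $\kappa$, one has $\|y^*\|\le\kappa\|z^*\|$ for all Fréchet normals $(y^*,-z^*)$ to $G$ at points near $(\bar y,\bar z)$. Suppose this fails. Then there are Fréchet normals $(y_j^*,-z_j^*)$ at points $(y_j,z_j)\to(\bar y,\bar z)$ such that
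$$\|y_j-\bar y\|\le j^{-j},\qquad\|y_j^*\|=j^j,\qquad\|z_j^*\|\le1/j.$$
Choose $u_j$ with $\langle y_j^*,u_j\rangle=1$ and $\|u_j\|\le2j^{-j}$. Let $\chi$ be a $C^\infty$ function supported in $(-1/4,1/4)$ and equal to $1$ near $0$. Set
$$f(t):=\bar y+\sum_{j\geq 1}\chi(2^jt-1)\big(y_j-\bar y+(t-2^{-j})u_j\big).$$

The terms have disjoint supports, and the $r$th derivative of the $j$th term is $O(2^{jr}j^{-j})$. So $f$ is $C^\infty$ and $f'(0)=0$. Near $2^{-j}$ the curve is affine, and $(1,-z_j^*)$ is a Fréchet normal to $G\circ f$ at $(2^{-j},z_j)$. Thus $1\in D_L^*(G\circ f)(0,\bar z)(0)$, whereas the right-hand side of (7) takes its values in $\{0\}$. □

We return to finite dimensions. Let $g:=\varphi+\iota_S$, where $S\subset Y$ is closed and definable, $0\in S$, and $\varphi$ is a Lipschitz definable function with $\varphi(0)=0$. The directional derivative $h:=\varphi'(0;\cdot)$ exists and is Lipschitz. The tangent cone to $\operatorname{epi}g$ is $\operatorname{epi}(h+\iota_T)$, and the tangent cone to the graph of $g$ is
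$$\Gamma:=\{(d,h(d)):d\in T\}.$$

Let $G$ be the multimap with graph $\operatorname{epi}g$. Its coderivative at the origin has the values $\partial_Lg(0)$ at $1$ and $K$ at $0$. So (7) amounts to (2) together with
$$\partial_L(g\circ f)(0)=f'(0)^*\partial_Lg(0). \tag{8}$$
We call $g$ soft if its epigraph is soft.

**Definition 13** The function $g$ is *fan-like* at $0$ if $\Gamma\cup(-\Gamma)$ is a finite union of subspaces of the same dimension, and every non-Fréchet limiting normal to $\operatorname{epi}g$ at the origin is orthogonal to one of them.

**Theorem 14** *Let $g=\varphi+\iota_S$ be as above. Relations (2) and (8) hold for every $C^1$ map $f$ allied with $S$ if, and only if, $g$ is soft or fan-like at $0$.*

*Proof* Put $A:=\partial_Lg(0)$ and $A_F:=\partial_Fg(0)$. Identifying vectors with linear forms, we have $A_F=\{p:p\le h\text{ on }T\}$. Lemma 3(a), applied to the epigraph, gives the following fact.

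(∗) If $T$ coincides with a subspace $E$ near $d$, and $h|_E$ has gradient $q$ at $d$, then $q+E^\perp\subset A$.

*Sufficiency.* Let $B:=f'(0)$. By [11, Theorem 10.6],
$$B^*A_F\subset\partial_L(g\circ f)(0)\subset B^*A.$$
Together with Proposition 7, this settles the soft case.

Suppose $g$ is fan-like. The subspaces in Definition 13 are graphs of linear forms $q_j$ on subspaces $E_j\subset Y$ of equal dimension. So $S$ is fan-like, and (2) holds. Moreover
$$A\subset A_F\cup\bigcup_j(q_j+E_j^\perp).$$
The closed cone $\{d\in T\cap E_j:h(d)=\langle q_j,d\rangle\}$ and its opposite cover $E_j$. As in Proposition 7, there is a point near which $B^{-1}(T)$ coincides with $B^{-1}(E_j)$ and $h\circ B$ agrees on this subspace with $B^*q_j$. Applying (∗) to $g\circ f$, which needs no definability, we get $B^*(q_j+E_j^\perp)\subset\partial_L(g\circ f)(0)$. This proves (8).

*Necessity.* By Theorem 9, $S$ is soft or fan-like, and (H) holds. If $k=0$, then $g$ is soft, so let $k\ge1$. For $p\in A$ put
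$$O_p:=\{d:h(d)<\langle p,d\rangle\},\qquad C_p:=\{d\in T:h(d)=\langle p,d\rangle\}.$$
Let $w\in\Omega(O_p)$ be exact. Relation (8), for the injection of $L_w$, shows that $p$ is a limiting subgradient of $g+\iota_{L_w}$ at $0$. It is not a Fréchet subgradient. By Lemma 4(b), $L_w$ meets $C_p\setminus\{0\}$. Lemma 8(c) now gives
$$L_w\cap C_p\ne\{0\}\ \text{ for all }w\in\Omega(O_p),\qquad\dim C_p=k\ \text{ if }p\notin A_F. \tag{9}$$

*First case: $S$ is soft.* Then $T$ is convex. Let $E$ be its span. Each line of $E$ through $0$ has the form $E\cap L_w$, so (9) implies
$$p\in A,\ d\in T\cap O_p\ \Longrightarrow\ -d\in C_p. \tag{10}$$
If $A=A_F$, then $g$ is soft. Otherwise take $p\in A\setminus A_F$. The set $U:=O_p\cap\operatorname{ri}T$ is nonempty and open in $E$. By (10), $-U\subset T$, so $T=E$. Also $h(d)+h(-d)<0$ for $d\in U$.

For $q\in A$ and $d\in U$, one of $\pm d$ therefore lies in $O_q$. By (10), $\langle q,d\rangle\in\{h(d),-h(-d)\}$. Since $U$ is open in $E$, the projection of $A$ on $E$ is contained in a pair $\{a,b\}$.

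By (∗), the gradient of $h|_E$ is almost everywhere $a$ or $b$. So $h-a$ is, on $E$, a positively homogeneous function of $\langle b-a,\cdot\rangle$ with slopes in $\{0,1\}$. Hence $h|_E$ is one of $a$, $b$, $\max(a,b)$, $\min(a,b)$. The inequality on $U$ leaves only $\min(a,b)$ with $a\neq b$. Thus
$$h|_E=\min(a,b),\qquad A=\{a,b\}+E^\perp,\qquad K=E^\perp, \tag{11}$$
and $g$ is fan-like.

*Second case: (1) holds with $m\ge2$.* Call $(E_j,q)$, with $q\in E_j$, a *piece* if $h=q$ on a nonempty open subset of $E_j$ contained in $T$. By definability there are finitely many pieces. By (9), each $p\in A\setminus A_F$ belongs to $q+E_j^\perp$ for some piece $(E_j,q)$.

Let $d_0$ be a point near which $T$ coincides with some $E_j$ and at which $h|_{E_j}$ has a gradient $q$. Such points are dense in $T$, and every piece arises from one of them. Fix $d_1\in T\setminus E_j$. Choose $p\in q+E_j^\perp$ such that

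- $\langle p,d_1\rangle>h(d_1)$;
- $p\notin q'+E_i^\perp$ for every piece $(E_i,q')\neq(E_j,q)$.

This is possible, since the first condition defines an open half-space of $q+E_j^\perp$ and the second removes finitely many proper affine subspaces. By (∗), $p\in A\setminus A_F$. It follows that $(E_j,q)$ is itself a piece. The second condition also gives $\dim(C_p\setminus E_j)<k$.

Apply Lemma 8(c) with $O:=O_p$, $C:=C_p\cap E_j$ and $D:=C_p\setminus E_j$. Every $L_w$ containing $d_1$ meets $C\setminus\{0\}$. As in Step 4 of the proof of Theorem 9, every line of $E_j$ through $0$ is the trace of such an $L_w$. So $C\cup(-C)=E_j$, and the graph of $q$ over $E_j$ lies in $\Gamma\cup(-\Gamma)$.

These finitely many graphs cover a dense subset of $\Gamma$, so their union is $\Gamma\cup(-\Gamma)$. We have seen that each $(p,-1)$ with $p\in A\setminus A_F$ is orthogonal to one of them. By (1), so is each horizontal non-Fréchet normal. Hence $g$ is fan-like. □

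**Corollary 15** *Let $g:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and definable, with $g(0)=0$. Its epigraphical multimap satisfies (7) at the origin for every $C^1$ map $f$ if, and only if, $g$ is Lipschitz near $0$ and one of the following holds:*

(a) $\partial_Lg(0)=\partial_Fg(0)$;

(b) *$\partial_Lg(0)=\{a,b\}$ with $a\ne b$, and $g(y)=\min(\langle a,y\rangle,\langle b,y\rangle)+o(\|y\|)$.*

*Proof* By Proposition 12 and [11, Theorem 9.13], the rule forces $g$ to be Lipschitz near $0$. The question being local, we may take $S=Y$, and then every $f$ is allied with $S$. Necessity follows from (11), and sufficiency from Theorem 14. □

**Corollary 16** *Let $g:Y\to Z$ be continuous and definable, with $g(0)=0$. It satisfies (7) at the origin for every $C^1$ map $f$ if, and only if, it is Lipschitz near $0$ and there is a map*
$$h(y)=By+|\langle a,y\rangle|\,b\qquad(B\text{ linear},\ a\in Y,\ b\in Z)$$
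*such that $g(y)=h(y)+o(\|y\|)$ and $D_L^*g(0)=D_L^*h(0)$.*

*Proof* By Proposition 12 we may assume that $g$ is Lipschitz near $0$. Then $D_L^*g(0)(z^*)=\partial_L\langle z^*,g\rangle(0)$, and likewise for $g\circ f$ [11, 9.24]. So the rule holds exactly when every $\langle z^*,g\rangle$ satisfies (a) or (b) of Corollary 15. This gives sufficiency.

Conversely, let $h:=g'(0;\cdot)$. Each $\langle z^*,h\rangle$ is convex or is the minimum of two linear forms, and it has the same limiting subdifferential at $0$ as $\langle z^*,g\rangle$. Since the same holds for $-z^*$, each $\langle z^*,h\rangle$ is a linear form plus or minus the absolute value of a linear form.

Two of these functions cannot have kinks along different hyperplanes, since their sum is of the same type. Hence one vector $a$ serves for all components of $h$. □

*Remark* The function $g(t)=t^2\sin(1/t)$ satisfies (8) at $0$ for every $C^1$ map $f$. Indeed, either $f$ is a submersion at $0$, or both sides equal $\{0\}$. So Theorem 14 and its corollaries also fail without definability.

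## 5 Exact Rules for Sums

Adding a smooth function always gives an exact rule, so smooth partners impose no condition here. For definable functions, a single convex partner is enough to force the Fréchet and limiting subdifferentials to agree. Let $B_Y$ be the closed unit ball of $Y$.

**Proposition 17** *Let $g:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, definable and finite at $0$. The following are equivalent:*

(a) $\partial_Lg(0)=\partial_Fg(0)$;

(b) *$\partial_L(g+\psi)(0)=\partial_Lg(0)+\partial\psi(0)$ for every convex function $\psi:Y\to\mathbb R$;*

(c) $\partial_L(g+\|\cdot\|)(0)=\partial_Lg(0)+B_Y$.

*Proof* The implication (a)⇒(b) combines the lower estimate for Fréchet subdifferentials with the upper estimate for limiting ones [11, Corollary 10.9]. The implication (b)⇒(c) is clear.

Assume (c) and let $p\in\partial_Lg(0)$. By Lemma 4(a), applied to the epigraph, the non-Fréchet limiting subgradients of $g+\|\cdot\|$ at $0$ form a nowhere dense set. So the ball $p+B_Y$ lies in the closed set $\partial_F(g+\|\cdot\|)(0)$.

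Let $dg$ be the contingent lower derivative of $g$ at $0$. Taking the supremum over this ball gives
$$\langle p,d\rangle+\|d\|\le dg(d)+\|d\|\qquad\text{for all }d\in Y.$$
Hence $p\in\partial_Fg(0)$. □

## References

1. Benko, M., Gfrerer, H., Outrata, J.V.: Calculus for directional limiting normal cones and subdifferentials. Set-Valued Var. Anal. **27**, 713–745 (2019)
2. Benko, M., Mehlitz, P.: Calmness and calculus: two basic patterns. Set-Valued Var. Anal. **30**, 81–117 (2022)
3. Bolte, J., Daniilidis, A., Lewis, A.S.: Tame functions are semismooth. Math. Program. **117**, 5–19 (2009)
4. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
5. Drusvyatskiy, D., Lewis, A.S.: Semi-algebraic functions have small subdifferentials. Math. Program. **140**, 5–29 (2013)
6. Gfrerer, H., Outrata, J.V.: On a semismooth* Newton method for solving generalized equations. SIAM J. Optim. **31**, 489–517 (2021)
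7. Jourani, A.: Radiality and semismoothness. Control Cybern. **36**, 669–680 (2007)
8. Kriegl, A., Michor, P.W.: The Convenient Setting of Global Analysis. American Mathematical Society, Providence (1997)
9. Li, S.J., Penot, J.-P., Xue, X.W.: Codifferential calculus. Set-Valued Anal. **19**, 505–536 (2011)
10. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
11. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
12. Tian, L., So, A.M.-C.: Testing stationarity concepts for ReLU networks: hardness, regularity, and robust algorithms. arXiv:2302.12261 (2023)
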